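# Exact constants for Wasserstein deconvolution of log-concave laws under fixed Gaussian noise

Claude

*Autonomous unpublished manuscript*

**Abstract**

We compute leading constants for the logarithmic rate at which a log-concave law can be recovered in Wasserstein distance under known, fixed Gaussian noise. For densities $e^{-V}$ on $\mathbb R^d$ with $mI\preceq\nabla^2V\preceq MI$ and noise of rank one and variance $s$, in particular on the line, the squared minimax $W_2$ risk is asymptotic to $\frac{17\pi^6}{80640}(M-m)^2\big(b\tanh b/(2m\log n)\big)^3$, where $\cosh b=1+ms$. For noise of higher rank, our asymptotic upper and lower bounds on the risk differ by a factor less than $10/9$ in every dimension. On the line we also find the exact deterministic $W_r$ modulus, $1\le r<\infty$, over all log-concave alternatives, when the reference satisfies $c/(1+x^2)\le V''\le C$ and $V(x)/x^2$ has a limit. At the standard Gaussian in $\mathbb R^d$ with isotropic noise, the $W_2$ constant is the value of an extremal problem for semiconcave functions, and products are not extremal when $d\ge2$. The proofs rest on an exact resolution limit: Gaussian tails let the data determine a wider frequency band than Fourier inversion reaches.

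**Keywords.** Wasserstein deconvolution, exact minimax constant, log-concave densities, harmonic oscillator, spectral gap.

## 1 Introduction

Near a potential with two-sided curvature bounds, the error of log-concave Gaussian deconvolution decays as the power $-3/2$ of a logarithm. Schubr [1], building on [2], determines orders for the minimax risk and for deterministic moduli when the noise may vanish or be singular. That article finds the exact constant of the tail contribution, but leaves the constant of the inversion term unspecified.

Its upper and lower bounds use different frequencies. Suppose the noise variance is $s$ and two observed laws are within $\varepsilon$ in $W_1$. To leading order, division by the Gaussian characteristic function recovers the frequencies with $s\xi^2<2\log(1/\varepsilon)$. The cosine perturbation of a standard Gaussian in [1, §8.6.3] is hidden only when $s\xi^2/(1+s)>2\log(1/\varepsilon)$. We ask where between these thresholds the information ends, and how far a log-concave law can move using only the frequencies beyond that point.

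Neither threshold is the true one. For tails $e^{-\lambda x^2/2}$, the variance $s$ must be replaced by one of

$$
\tau_0(s,\lambda)=\frac{b\tanh b}{\lambda}\quad(\sinh b=\sqrt{\lambda s}),\qquad
\tau_1(s,\lambda)=\frac{b\tanh b}{2\lambda}\quad(\cosh b=1+\lambda s). \tag{1}
$$

The first governs a $W_1$ observation and the second governs samples. For $s,\lambda>0$, both lie strictly between $s/(1+\lambda s)$ and $s$. They extend continuously by $\tau_j(s,0)=s$, and they act on a covariance matrix through its eigenvalues.

Section 2 proves this resolution limit. Section 3 derives the minimax constant, whose least favorable curvature is a square wave. Section 4 derives the deterministic constant, whose extremal curvature on the line is a comb of point masses. The simplest cases are as follows, with $\gamma_s=N(0,s)$.

**Corollary 1.1 (The line).** *Fix $s>0$ and $0<m<M<\infty$. Over densities $e^{-V}$ with $m\le V''\le M$, the minimax mean squared $W_2$ error from $n$ noisy observations is asymptotic to*

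$$\frac{17\pi^6}{80640}\,(M-m)^2\left(\frac{\tau_1(s,m)}{\log n}\right)^3 .$$

*As $\varepsilon\downarrow0$,*

$$\sup_{\substack{f\ \text{log-concave}\\ W_1(f*\gamma_s,\gamma_{1+s})\le\varepsilon}}W_2(f,\gamma_1)^2\ \sim\ 2\zeta(6)\left(\frac{\sqrt s\,\operatorname{arsinh}\sqrt s}{2\sqrt{1+s}\,\log(1/\varepsilon)}\right)^3 .$$

*Proof.* Take $d=1$ in Theorem 3.1, and $r=2$, $g=\gamma_1$ in Theorem 4.1. □

The covariance is fixed throughout, so we do not treat vanishing noise. For rank at least two, the minimax constant is bracketed but not identified.

We write $\widehat u(\xi)=\int e^{-i\xi\cdot x}u(x)\,dx$, and $K_T(x)=T^dK(Tx)$ for a kernel $K$. The symbol $O(T^{-\infty})$ means $O(T^{-N})$ for every fixed $N$. Constants may depend on all fixed parameters, but not on $n$, $\varepsilon$ or the unknown law.

## 2 The resolution limit under Gaussian tails

A Gaussian envelope followed by Gaussian smoothing is diagonalized by a harmonic oscillator. The kinetic part of that oscillator defines an ellipsoid of frequencies. The data determine the characteristic function inside the ellipsoid. Every localized oscillation outside it can be hidden by a negligible correction.

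### 2.1 Statement

Fix $\Sigma\succ0$, $\lambda>0$ and $0<\theta<1$. Put $\gamma_\Sigma=N(0,\Sigma)$, $\rho(x)=e^{-\lambda|x|^2/2}$, $\bar\rho=\rho*\gamma_\Sigma$ and $S_j=\tau_j(\Sigma,\lambda)$.

**Theorem 2.1.**

*(a) Let $g\le C\rho$ be a probability density and $E=2\log(1/\varepsilon)$. Every probability law $f$ with $W_1(f*\gamma_\Sigma,g*\gamma_\Sigma)\le\varepsilon$ satisfies $\widehat f-\widehat g=O(E^{-\infty})$ uniformly on $\{\xi^\top S_0\xi\le\theta E\}$.*

*(b) From $n$ independent draws of $f*\gamma_\Sigma$ one can form a real function $\tilde f\in L^1$ such that, uniformly over probability densities $f\le C\rho\,e^{-c|x|^2}$,*

$$\mathbb E\sup_{\xi^\top S_1\xi\le\theta\log n}\big|\widehat{\tilde f}(\xi)-\widehat f(\xi)\big|^2\le C'n^{-c'} .$$

*(c) Fix $j\in\{0,1\}$, a real $a\in C_c^\infty$ and a real trigonometric polynomial $\phi$. Suppose every frequency $\xi$ of $\phi(T\,\cdot)$ satisfies $\xi^\top S_j\xi\ge E/\theta$, where $E\to\infty$. Then there is a real $v$ with $\|v\|_{C^2}=O(E^{-\infty})$ such that $h=a\,\phi(T\,\cdot)-\rho v$ has integral zero and*

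$$\int(1+|y|)\,|h*\gamma_\Sigma|=o(e^{-E/2})\quad\text{if }j=0,\qquad \int\frac{|h*\gamma_\Sigma|^2}{\bar\rho}=o(e^{-E})\quad\text{if }j=1 .$$

Part (a) imposes no tail or shape condition on $f$.

### 2.2 The harmonic oscillator

Diagonalize $\Sigma$, with eigenvalues $s_i$, and define $A_ju=\bar\rho^{-j/2}\,[(\rho u)*\gamma_\Sigma]$ on $L^2(\mathbb R^d)$. These operators are tensor products. In one coordinate, Gaussian integration shows that the kernels of $A_0^*A_0$ and $A_1^*A_1$ are constant multiples of

$$\exp\left(-\frac{(1+2\lambda s)(x^2+x'^2)-2xx'}{4s}\right),\qquad \exp\left(-\frac{z\,[z(x^2+x'^2)-2xx']}{2s(1+z)}\right),$$

where $z=1+\lambda s$. Both exponents have the form $-\omega[(x^2+x'^2)\cosh\beta-2xx']/(2\sinh\beta)$, with

$$\cosh\beta=1+2\lambda s,\ \ \omega=\lambda\coth(\beta/2)\quad(j=0),\qquad \cosh\beta=1+\lambda s,\ \ \omega=\lambda\coth\beta\quad(j=1).$$

In each case $\beta/(2\omega)=\tau_j(s,\lambda)$. Mehler's formula [3] therefore gives

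$$A_j^*A_j=c_je^{-H},\qquad H=\sum_i\tau_j(s_i,\lambda)\,(-\partial_i^2+\omega_i^2x_i^2). \tag{2}$$

The orthonormal eigenfunctions $e_\alpha$ of $H$ are products of Hermite polynomials of degrees $\alpha_i$ with $\Omega(x)=e^{-\sum\omega_ix_i^2/2}$. Their eigenvalues are $E_\alpha=\sum\beta_i(\alpha_i+\frac12)$. Write $\Pi_E$ for the spectral projection on $[0,E]$.

**Lemma 2.2.** *Let $H$ be $-\nabla\cdot S\nabla$ plus a positive definite quadratic potential, with $S\succ0$. The following bounds hold in every Schwartz seminorm. If $a$ is Schwartz and $\xi^\top S\xi\ge E/\theta$, then $\Pi_E(ae^{i\xi\cdot x})=O(E^{-\infty})$. If $a$ is a centered Gaussian and $\xi^\top S\xi\le\theta E$, then $(1-\Pi_E)(ae^{i\xi\cdot x})=O(e^{-cE})$.*

*Proof.* Each seminorm is dominated by $\|H^k\cdot\|_2$ for some fixed $k$. With $\mu=\xi^\top S\xi$,

$$(H-\mu)^N(ae^{i\xi\cdot x})=e^{i\xi\cdot x}(H-2iS\xi\cdot\nabla)^Na .$$

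In the first case this has norm at most $C_N\mu^{N/2}$, while $|H-\mu|\ge(1-\theta)\mu$ on the range of $\Pi_E$. The required norm is thus at most $C_NE^k\mu^{-N/2}$.

For Gaussian $a$, expand the right side in the creation and annihilation operators of $a$. A word of length $l$ applied to $a$ has norm at most $C^l\sqrt{l!}$. Hence the displayed function has norm at most $[C(N+|\xi|\sqrt N)]^N$. On the range of $1-\Pi_E$ we have $H-\mu\ge(1-\theta)H\ge(1-\theta)E$. For $N\ge k$, the required norm is therefore at most $E^k[C(N/E+\sqrt{N/E})]^N$. Take $N=\lfloor\delta E\rfloor$ with a small fixed $\delta$. □

### 2.3 Recovery inside the ellipsoid

Fix $\theta<\theta_1<\theta_2<1$.

*Proof of (a).* For $u$ in the range of $\Pi_{\theta_2E}$, put $\Psi=A_0(A_0^*A_0)^{-1}u$. Then $\Psi*\gamma_\Sigma=u/\rho$, and (2) gives

$$\|\Psi\|_2\le Ce^{\theta_2E/2}\|u\|_2,\qquad |\widehat\Psi(\zeta)|\le Ce^{E-\zeta^\top\Sigma\zeta/2}\|u\|_2 .$$

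Splitting $\int|\zeta||\widehat\Psi|$ at a large multiple of $\sqrt E$ bounds the Lipschitz constant of $\Psi$ by $CE^Ce^{\theta_2E/2}\|u\|_2$. Since $\varepsilon=e^{-E/2}$,

$$\Big|\int\frac u\rho\,d(f-g)\Big|\le Ce^{-cE}\|u\|_2 . \tag{3}$$

We have no bound on $f/\rho$, so we apply (3) to squares and use positivity. Let $H'$ be $H$ with each $\partial_i^2$ replaced by $4\partial_i^2$. Its eigenfunctions are polynomials times $\Omega^{1/2}$, with eigenvalues $\sum\beta_i(2\alpha_i+1)$. For $\xi^\top S_0\xi\le\theta E$, project $\rho^{1/2}e^{-i\xi\cdot x/2}$ onto the eigenvalues of $H'$ not exceeding $\theta_1E$, and call the result $p$. By Lemma 2.2,

$$p=\rho^{1/2}e^{-i\xi\cdot x/2}+O(e^{-cE})$$

in every Schwartz seminorm.

For fixed $N$, the functions $p^2$ and $|x|^{2N}|p|^2$ are combinations of terms $x^\alpha\Omega$ with $E_\alpha\le\theta_1E+C_N$. For large $E$ they lie in the range of $\Pi_{\theta_2E}$, and their $L^2$ norms are bounded. By (3) and $g\le C\rho$,

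$$\int|x|^{2N}\frac{|p|^2}{\rho}\,d(f+g)\le C_N .$$

So $|p|^2/\rho$ has integral $O(E^{-\infty})$ over $\{|x|>E^{1/4}\}$ under both laws. This set also has mass $O(E^{-\infty})$ under both laws. For $f$, that follows from Jensen's inequality and the observation:

$$\int(|x|-R)_+\,df\le\int(|y|-R)_+\,d(f*\gamma_\Sigma)\le\varepsilon+Ce^{-cR^2}.$$

On $\{|x|\le E^{1/4}\}$ we have $1/\rho\le e^{C\sqrt E}$, so $p^2/\rho=e^{-i\xi\cdot x}+O(e^{-cE})$ there. Applying (3) to $u=p^2$ proves (a). □

*Proof of (b).* Put $E=\log n$ and $u=f/\rho$, which is bounded in $L^2$. Define $\Psi_\alpha=c_1^{-1}e^{E_\alpha}\bar\rho^{-1/2}A_1e_\alpha$. For an observation $Y$, (2) and $f*\gamma_\Sigma\le C\bar\rho$ give

$$\mathbb E\Psi_\alpha(Y)=\langle u,e_\alpha\rangle,\qquad \mathbb E\Psi_\alpha(Y)^2\le Ce^{E_\alpha}.$$

Estimate the coefficients with $E_\alpha\le\theta_1E$ by sample averages. The resulting sum $\tilde u$ satisfies $\mathbb E\|\tilde u-\Pi_{\theta_1E}u\|_2^2\le CE^dn^{\theta_1-1}$. For $\tilde f=\rho\tilde u$,

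$$\big|\widehat{\tilde f}(\xi)-\widehat f(\xi)\big|\le\|\rho\|_2\|\tilde u-\Pi_{\theta_1E}u\|_2+\|u\|_2\,\|(1-\Pi_{\theta_1E})(\rho e^{i\xi\cdot x})\|_2 .$$

On the stated ellipsoid, Lemma 2.2 bounds the last term by $Cn^{-c}$. □

### 2.4 Hidden oscillations

*Proof of (c).* Put $u=a\,\phi(T\,\cdot)/\rho$, $v_0=\Pi_{E/\theta_1}u$ and $h_0=\rho(u-v_0)$. Lemma 2.2 gives $\|v_0\|_{C^2}=O(E^{-\infty})$, and (2) gives

$$\int|h_0*\gamma_\Sigma|^2\,\bar\rho^{-j}\le Ce^{-E/\theta_1}.$$

Use Cauchy–Schwarz on a ball whose radius is a large multiple of $\sqrt E$, and $|h_0*\gamma_\Sigma|\le C\bar\rho$ outside it. For either $j$, this yields $\int(1+|y|)|h_0*\gamma_\Sigma|=o(e^{-E/2})$. In particular $\int h_0=o(e^{-E/2})$. Take $v=v_0+\int h_0/\int\rho$. This removes the mass and changes $h_0*\gamma_\Sigma$ by $o(e^{-E/2})\bar\rho$. □

### 2.5 Relation to spectral extrapolation

Meister [4] uses compact support to extrapolate a characteristic function in deconvolution. In [1, §9], superquadratic tails improve the order through recovered moments. Gaussian tails are the borderline case, in which the gain appears in the constant. Hermite perturbations of Gaussian mixtures are used for lower bounds by Kim [5] and by Polyanskiy and Wu [6], and the Mehler diagonalization for $j=1$ is essentially that of [6]. The use of squares in (a) follows the idea behind the Chebyshev–Markov–Stieltjes inequalities. What is needed here is that recovery and concealment meet at the same ellipsoid.

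## 3 The minimax constant under two-sided curvature

The estimator applies a nearly sharp frequency cutoff to the extrapolated characteristic function. Its risk is governed by the part of the Hessian of the potential that lies outside the ellipsoid. For rank-one noise, an explicit band-limited majorant shows that a square wave maximizes this error. Two alternatives with opposite square waves give the lower bound.

### 3.1 The experiment and the constant

Fix $0<m<M<\infty$. Let $\mathcal F$ consist of the probability densities $e^{-V}$ on $\mathbb R^d$ with $V\in C^2$ and $mI\preceq\nabla^2V\preceq MI$. Given $n$ independent draws of $f*\gamma_\Sigma$, define

$$\mathcal R_{n,q}(\Sigma)=\inf_{\tilde\mu}\sup_{f\in\mathcal F}\big(\mathbb E\,W_2(\tilde\mu,f)^q\big)^{1/q},\qquad q=1,2,$$

over probability estimators with finite second moment. Put

$$\kappa=\frac8{\pi^2}\sum_{l\ge1\text{ odd}}l^{-8}=\frac{17\pi^6}{20160}=0.8106\ldots,\qquad r_n=\frac{M-m}{2}\,\frac{\big(\operatorname{tr}[\tau_1(\Sigma,m)^3]\big)^{1/2}}{(\log n)^{3/2}} .$$

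**Theorem 3.1.** *For every $d\ge1$ and every fixed nonzero $\Sigma\succeq0$,*

$$\sqrt\kappa\le\liminf_{n\to\infty}\frac{\mathcal R_{n,1}(\Sigma)}{r_n}\le\limsup_{n\to\infty}\frac{\mathcal R_{n,2}(\Sigma)}{r_n}\le1 .$$

*If $\Sigma$ has rank one, then $\mathcal R_{n,q}(\Sigma)\sim\sqrt\kappa\,r_n$ for $q=1,2$.*

Note that $\sqrt\kappa>9/10$.

### 3.2 A square-wave inequality

**Lemma 3.2.** *Let $w\in L^2(\mathbb R^d)$ be real and continuous, and put $w^*(x)=\sup_{0\le t\le\pi/T}|w(x+te_1)|$. Then*

$$\int_{|\xi_1|\ge T}\Big(\frac T{\xi_1}\Big)^6|\widehat w(\xi)|^2\frac{d\xi}{(2\pi)^d}\le\kappa\,\|w^*\|_2^2 .$$

*Proof.* Rescale to $T=1$ and assume $\|w^*\|_2<\infty$. Define $k$ on $[0,\pi]$ by

$$k(\pi-u)=\frac{u^5}{240}-\frac{\pi^2u^3}{48}+\frac{\pi^4u}{48}-3\kappa\sin u .$$

Direct integration gives

$$k(\pi)=0,\qquad\int_0^\pi k=\kappa,\qquad\int_0^\pi zk(z)\,dz=0, \tag{4}$$

and

$$\Theta(\xi):=\int_0^\pi k(z)\cos(\xi z)\,dz=\frac1{\xi^6}+\cos^2\frac{\pi\xi}2\left[\frac{6\kappa}{\xi^2-1}-\frac{\pi^4}{24\xi^2}-\frac{\pi^2}{4\xi^4}-\frac1{\xi^6}\right].$$

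For $|\xi|>1$ the bracket is positive, because $(\xi^2-1)^{-1}=\sum_{j\ge1}\xi^{-2j}$ and $6\kappa>\pi^4/24>\pi^2/4>1$. For $|\xi|<1$, use the expansion

$$\sec^2\frac{\pi\xi}2=\sum_{j\ge0}a_j\xi^{2j},\qquad a_j=\frac{8(2j+1)}{\pi^2}\sum_{l\ge1\text{ odd}}l^{-2j-2}.$$

Its first three coefficients are $1$, $\pi^2/4$ and $\pi^4/24$. Hence $\Theta(\xi)\sec^2(\pi\xi/2)=\sum_{j\ge0}(a_{j+3}-6\kappa)\xi^{2j}$, which is positive since $a_{j+3}\ge56/\pi^2>6\kappa$. Thus

$$\Theta(\xi)\ge\xi^{-6}\mathbf 1_{\{|\xi|\ge1\}}. \tag{5}$$

Next we locate the sign change of $k'$. Put

$$p(u)=-k'(\pi-u)=\frac{u^4-3\pi^2u^2+\pi^4}{48}-3\kappa\cos u .$$

The function $p'''=u/2-3\kappa\sin u$ is convex on $[0,\pi]$ and vanishes at zero, so $p''$ first decreases and then increases. Since $p''(0)=-p''(\pi)=3\kappa-\pi^2/8>0$, the function $p''$ changes sign once. Together with $p'(0)=0$, this shows that $p$ first increases and then decreases. Finally $p(\pi)=-p(0)=3\kappa-\pi^4/48>0$. Therefore $-k'$ is positive on some interval $(0,z_0)$ and negative on $(z_0,\pi)$.

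Let $c(z)=\int w(x)w(x+ze_1)\,dx$ and $\varrho=\|w^*\|_2^2-c$. The inequality $t_1t_2+t_2t_3-t_1t_3\le1$ holds on $[-1,1]^3$, as one checks at the vertices. Apply it to $w(x)$, $w(x+ye_1)$ and $w(x+ze_1)$, each divided by $w^*(x)$. Multiplying by $w^*(x)^2$ and integrating gives

$$\varrho(z)\le\varrho(y)+\varrho(z-y),\qquad0\le y\le z\le\pi .$$

Averaging over $y$ gives $z\varrho(z)\le2\int_0^z\varrho$, so $R(z)=z^{-2}\int_0^z\varrho$ is nonincreasing. By (4), $\int_0^\pi z^2k'=0$. Integration by parts now yields

$$\int_0^\pi k\varrho=\int_0^\pi\big(-k'(z)\big)z^2\big(R(z)-R(z_0)\big)\,dz\ge0 .$$

Thus $\int_0^\pi kc\le\kappa\|w^*\|_2^2$. By Plancherel, the left side equals $(2\pi)^{-d}\int\Theta(\xi_1)|\widehat w|^2$, and (5) completes the proof. □

### 3.3 From a flux to transport

Let $g\le Ce^{-c|x|^2}$ be a positive probability density. Let $B$ be the centered ball of radius $R_0\sqrt{\log T}$, with $R_0$ fixed so large that $\int_{B^c}g\le T^{-16}$. Let $B^+$ be the concentric ball with radius larger by one.

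**Lemma 3.3.** *Suppose $|J|+|\operatorname{div}J|=o(g)$ uniformly on $B^+$ as $T\to\infty$. Then $\int_B(g-\operatorname{div}J)=1+O(T^{-16})$. If a probability density $\mu$ has bounded fourth moment and $\int_B|\mu-g+\operatorname{div}J|=O(T^{-16})$, then*

$$W_2(\mu,g)\le(1+o(1))\Big(\int_{B^+}\frac{|J|^2}g\Big)^{1/2}+O(T^{-4}).$$

*Proof.* Take a cutoff $0\le\chi\le1$ equal to one on $B$, supported in $B^+$, with bounded gradient. Then $g_1=g-\operatorname{div}(\chi J)$ is a probability density and $g_1=(1+o(1))g$. This gives the first claim.

The linear interpolation from $g$ to $g_1$ has flux $\chi J$. The Benamou–Brenier bound [7] controls $W_2(g_1,g)$ by the first displayed term. Moreover $\|\mu-g_1\|_1=2\int(g_1-\mu)_+=O(T^{-16})$. By Cauchy–Schwarz, $W_2(\mu,g_1)^2\le2\int|x|^2|\mu-g_1|=O(T^{-8})$. □

We also use a standard consequence of dyadic decomposition. A smooth symbol of negative order that vanishes near the origin has an integrable inverse Fourier transform, which decays faster than every power at infinity.

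### 3.4 Upper bound

Fix $\eta>0$, $0<\lambda<m$ and $\theta<1$. Add independent noise of covariance $\eta I$ to the data, and put $S=\tau_1(\Sigma+\eta I,\lambda)$ and $T=\sqrt{\log n}$. Averaging the final estimator over this added noise removes the randomization and, by convexity of $W_2^2$, does not increase the squared risk.

Move the origin to the mean of the first half of the sample. With probability $1-O(1/n)$, the mean of $f$ is then within distance one of the origin. On this event, the quadratic bounds about the mode give

$$ce^{-C|x|^2}\le f(x)\le Ce^{-\lambda|x|^2/2-c|x|^2},\qquad|\nabla V(x)|\le C(1+|x|). \tag{6}$$

Apply Theorem 2.1(b) to the second half. Choose a smooth even $\widehat K$ with values in $[0,1]$, equal to one on $\{\xi^\top S\xi\le\theta^2\}$ and supported in $\{\xi^\top S\xi<\theta\}$. With probability $1-O(n^{-c})$,

$$\|K_T*\tilde f-K_T*f\|_\infty\le n^{-c}.$$

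The estimator $\tilde\mu$ is the normalization of $(K_T*\tilde f)_+\mathbf 1_B$, or a point mass at the origin if that function vanishes. Its squared loss is always at most $C\log T$ plus a constant times the squared error of the first sample mean. The exceptional events therefore contribute $O(n^{-c}\log T+n^{-1})$ to the squared risk. We work off these events.

Define

$$\widehat Q(\xi)=\frac{i\xi}{|\xi|^4}\big(1-\widehat K(\xi)\big),\qquad J=T^{-3}Q_T*\Delta f,$$

so that $K_T*f=f-\operatorname{div}J$. By (6), $f\ge T^{-C}$ on $B^+$, and $f(x-z)/f(x)=1+o(1)$ for $x\in B^+$ and $|z|\le T^{-1/2}$. The kernels $Q_T$ and $(\operatorname{div}Q)_T$ have absolute integral $O(T^{-\infty})$ over longer shifts. Since $|\Delta f|\le C(1+|x|^2)f$, we obtain

$$|J|+|\operatorname{div}J|\le CT^{-2}(\log T)f\quad\text{on }B^+ .$$

Hence Lemma 3.3 applies with $g=f$ and $\mu=\tilde\mu$.

Put $\psi=\sqrt f$. The same splitting of shifts gives $T^3J/\psi=Q_T*(\Delta f/\psi)+o(1)$ in $L^2(B^+)$. Here $\Delta f/\psi=2\Delta\psi+\frac12\psi|\nabla V|^2$. The second summand is bounded in the Sobolev space $H^1$, so its convolution with $Q_T$ is $O(1/T)$ in $L^2$. Plancherel now gives

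$$T^6W_2(\tilde\mu,f)^2\le(1+o(1))\,T^6\int_{\xi^\top S\xi\ge\theta^2T^2}\frac{|2\widehat\psi(\xi)|^2}{|\xi|^2}\frac{d\xi}{(2\pi)^d}+o(1). \tag{7}$$

Write $\nabla^2V=\frac{M+m}2I+\frac{M-m}2\sigma$, where $\|\sigma\|_{\rm op}\le1$. Then

$$2\nabla^2\psi=-\tfrac{M-m}2\,\psi\sigma+\psi\big(\tfrac12\nabla V\otimes\nabla V-\tfrac{M+m}2I\big). \tag{8}$$

The last term is bounded in $H^1$, so its part at frequencies $|\xi|\ge cT$ is again $O(1/T)$ in $L^2$. On the region in (7), Jensen's inequality gives

$$\theta^6T^6\le(\xi^\top S\xi)^3\le|\xi|^4\,|S^{3/2}\xi|^2 .$$

By (8), the right side of (7) is therefore at most

$$\theta^{-6}\big(\tfrac{M-m}2\big)^2\int f\,\|S^{3/2}\sigma\|_{\rm HS}^2+o(1)\le\theta^{-6}\big(\tfrac{M-m}2\big)^2\operatorname{tr}S^3+o(1).$$

Letting $\eta\downarrow0$, $\lambda\uparrow m$ and $\theta\uparrow1$ proves the general upper bound.

For rank one, take the noise along $e_1$ and write $\tau=S_{11}$. The other eigenvalues of $S$ are at most $\eta$. The region in (7) is contained in

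$$\{|\xi_1|\ge T_1\}\cup\{\eta|\xi|^2\ge(\theta^2-\theta^3)T^2\},\qquad T_1^2=\theta^3T^2/\tau .$$

The second set contributes at most $C_\theta\eta^3$, since $\Delta\psi$ is bounded in $L^2$. On the first, use $|\widehat\psi|^2/|\xi|^2\le\xi_1^{-6}|\widehat{\partial_1^2\psi}|^2$, then (8), and then Lemma 3.2 at frequency $T_1$ with $w=\psi\sigma_{11}$. We have

$$\|w^*\|_2\le\|\psi\|_2+(\pi/T_1)\|\partial_1\psi\|_2=1+o(1).$$

The first set thus contributes at most $\kappa(\frac{M-m}2)^2(\tau/\theta^3)^3+o(1)$. Send $\eta$ to zero first, and then $\lambda$ to $m$ and $\theta$ to one. This gives the upper constant $\sqrt\kappa$.

### 3.5 Minimax lower bound

We begin with one coordinate of noise variance $s>0$. Fix $m<\lambda_0<\lambda<\frac{M+m}2$ and a large $R$. Let $g=e^{-V}$ be a smooth even density with $V''=\frac{M+m}2$ on $[-R,R]$, with $V''=\lambda_0$ outside $[-R-1,R+1]$, and with intermediate values in between. This reference has the most room for oscillation in its center, and nearly the heaviest permitted tails. For $\rho=e^{-\lambda x^2/2}$, the ratio $\rho/g$ and its first two derivatives are bounded.

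Take a smooth $0\le\chi\le1$ supported in $[-R,R]$ and equal to one on $[-R+1,R-1]$. Since $g$ has variance at most $1/m$, we have $\int\chi^2g\to1$ as $R\to\infty$. Let $P$ be the mean-zero trigonometric polynomial for which $P'''$ is $1-\delta$ times a Fejér mean of $\operatorname{sign}(\sin x)$. Then $|P'''|\le1-\delta$, and the mean of $P^2$ can be made arbitrarily close to $\kappa$.

Apply Theorem 2.1(c) with

$$j=1,\qquad E=\log n,\qquad T^2=\frac{E}{\theta\,\tau_1(s,\lambda)},\qquad a=\tfrac{M-m}2\chi g,\qquad\phi=P',$$

and set $f_\pm=g\pm T^{-2}h$. Uniformly on the line,

$$-(\log f_\pm)''=V''\mp\tfrac{M-m}2\chi\,P'''(Tx)+O(1/T),$$

so $f_\pm\in\mathcal F$ for large $n$. Since $g*\gamma_s\ge c\bar\rho$, both observed laws have chi-square divergence $o(1/n)$ from $g*\gamma_s$. The total variation distance between the two sample laws thus tends to zero.

Let $G$ and $F_\pm$ be the distribution functions. Integration by parts gives $F_\pm-G=\pm T^{-3}aP(T\,\cdot)+O(T^{-4})$. Hence, uniformly on compact sets,

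$$F_\pm^{-1}(G(x))=x\mp T^{-3}\Big(\frac{a(x)}{g(x)}P(Tx)+o(1)\Big). \tag{9}$$

The quantile formula for $W_2$ gives

$$\liminf T^6W_2(f_+,f_-)^2\ge(M-m)^2\operatorname{mean}(P^2)\int\chi^2g .$$

In $\mathbb R^d$, take products of these pairs along the eigenvectors of $\Sigma$, with a common Gaussian factor in each noiseless direction. The products belong to $\mathcal F$, their squared distances add, and the sample total variation still tends to zero. By the triangle inequality, every estimator has expected loss at least $(\frac12-o(1))W_2(f_+,f_-)$ under one of the two products. Let $\lambda\downarrow m$, $\theta\uparrow1$, $R\to\infty$ and $\operatorname{mean}(P^2)\to\kappa$. This completes the proof of Theorem 3.1. □

### 3.6 Relation to sharp minimax deconvolution

The order $(\log n)^{-3/2}$ for this class is in [2, Theorem 2.5] and [1, Theorems 2.1, 3.1 and 4.1], with unspecified constants that depend on the dimension. The high-pass flux and its splitting into short and long shifts are taken from [1]. Theorem 3.1 shows that the whole noise spectrum enters, through a Schatten norm of order three. Dedecker and Michel [8] give Wasserstein orders over moment classes. Exact constants under supersmooth noise are known for density losses over smoothness classes, from Efromovich [9] and Butucea and Tsybakov [10]. As there, the bias dominates the risk. Here the curvature class also moves the frequency cutoff. The majorant $\Theta$ is built by interpolation in the manner of Beurling and Selberg [11].

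## 4 Exact inverse moduli over all log-concave alternatives

We now fix a reference and allow every log-concave alternative. Inside each short cell, the discrepancy has a spectral gap and a one-sided curvature bound. On the line, a Bernoulli spline solves the resulting extremal problem for all finite transport orders at once. In higher dimensions the same reduction gives a variational constant, and a honeycomb improves on the product construction.

### 4.1 Statement

For a reference $g=e^{-V}$ and fixed $s>0$, write $\gamma_s=N(0,sI)$ and, as in [1, §9],

$$\mathcal M_r(\varepsilon,s)=\sup\big\{W_r(f,g)^r:\ f\text{ log-concave},\ W_1(f*\gamma_s,g*\gamma_s)\le\varepsilon\big\}.$$

Let $\mathcal B(y)=2\sum_{l\ge1}l^{-3}\sin ly$, which equals $y(\pi-y)(2\pi-y)/6$ on $[0,2\pi]$. Its third derivative is $1-2\pi\sum_{l\in\mathbb Z}\delta_{2\pi l}$. Put

$$b_r=\operatorname{mean}|\mathcal B|^r=\Big(\frac{\pi^3}6\Big)^r\int_0^1t^r(1-t^2)^r\,dt .$$

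In particular $b_1=\pi^3/24$ and $b_2=2\zeta(6)$.

**Theorem 4.1.** *Let $g=e^{-V}$ be a probability density on $\mathbb R$ with $V\in C^2$ and $c/(1+x^2)\le V''\le C$ for some $c,C>0$. Suppose $2V(x)/x^2\to\lambda\ge0$ as $|x|\to\infty$. For fixed $s>0$ and $1\le r<\infty$,*

$$\mathcal M_r(\varepsilon,s)\sim b_r\int(V'')^rg\,dx\ \left(\frac{\tau_0(s,\lambda)}{2\log(1/\varepsilon)}\right)^{3r/2}\qquad(\varepsilon\downarrow0).$$

Call a real trigonometric polynomial $\phi=\sum c_\xi e^{i\xi\cdot x}$ on $\mathbb R^d$ *admissible* if $\nabla^2\phi\preceq I$ and all its frequencies satisfy $|\xi|\ge1$. Let $\mathcal K_d$ be the supremum of its energy $\mathcal E(\phi)=\sum|c_\xi|^2/|\xi|^2$.

**Theorem 4.2.** *For the standard Gaussian reference on $\mathbb R^d$ and fixed $s>0$,*

$$\mathcal M_2(\varepsilon,s)\sim\mathcal K_d\left(\frac{\tau_0(s,1)}{2\log(1/\varepsilon)}\right)^3 .$$

*The constant $\mathcal K_d$ is finite, $\mathcal K_1=2\zeta(6)$, and $\mathcal K_d>d\,\mathcal K_1$ for $d\ge2$.*

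### 4.2 A one-sided inequality with a spectral gap

**Lemma 4.3.** *Let $\phi$ be real, continuous and $2\pi N$-periodic for an integer $N\ge1$, with no frequencies in $(-1,1)$. If $\phi'''\le1$ in distributions, then $\operatorname{mean}|\phi|^r\le b_r$ for $1\le r<\infty$.*

*Proof.* After mollifying and multiplying by a constant slightly below one, we may assume that $\phi$ is smooth and $-A<\phi'''<1$ for some $A>0$. Let $\Phi$ be the centered moving average of $\mathcal B$ over a window of length $2\pi/(1+A)$. It is odd and $C^2$, and $\Phi'''$ alternates between $1$ and $-A$ on two arcs per period.

For $z\in\mathbb R$ and $0\le t\le1$, consider $u=\Phi(\cdot+z)-t\phi$ on the circle of length $2\pi N$. The function $u''$ is strictly monotone on each of $2N$ arcs. By Rolle's theorem, each of $u''$, $u'$ and $u$ has at most $2N$ zeros. The Sturm–Hurwitz theorem states that a nonzero continuous periodic function with no harmonics of degree below $N$ has at least $2N$ sign changes. It applies to $u$ and to its mean-zero primitive. Neither can therefore have a double zero, since its derivative would then have at least $2N+1$ zeros.

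The case $t=0$ shows that $\Phi$ is positive on $(0,\pi)$ with a single critical point there. Let $v_+(\ell)$ and $v_-(\ell)$ be the absolute slopes at which $\Phi$ crosses the level $\ell$ upward and downward. Both are even in $\ell$. Since there are no double zeros, the segment from the origin to $(\phi(y),\phi'(y))$ never meets the closed curve $(\Phi,\Phi')$, which surrounds the origin. Thus

$$|\phi|<\max\Phi,\qquad-v_-(\phi)<\phi'<v_+(\phi).$$

The same argument for the primitives gives $|\int_I\phi|\le\int_0^\pi\Phi$ for every interval $I$.

Let $I$ be a component of $\{\phi\ne0\}$. Write $\mu(\ell)$ for the length of $\{y\in I:|\phi|>\ell\}$ and $\nu(\ell)$ for the length of $\{y\in(0,\pi):\Phi>\ell\}$. On $I$, the function $\phi$ crosses each attained band of levels in both directions, more slowly than $\Phi$ does. Hence $\mu-\nu$ is nonincreasing on $[0,\max_I|\phi|]$. Beyond that range $\mu=0$.

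If $|I|\le\pi$, then $\mu\le(\nu-\pi+|I|)_+\le(|I|/\pi)\nu$. If $|I|>\pi$, then $\mu-\nu$ changes sign once, from positive to negative, and has nonpositive integral. It follows that $\int\ell^{r-1}(\mu-\nu)\,d\ell\le0$. In both cases

$$\int_I|\phi|^r\le\frac{|I|}\pi\int_0^\pi\Phi^r\le|I|\,b_r,$$

where the last step is Jensen's inequality. Sum over the components. □

### 4.3 Local control of the alternative

This subsection applies to both theorems, with $\lambda=1$ in the second. Fix $\theta<1$, and put $E=2\log(1/\varepsilon)$ and $T^2=\theta E/\tau_0(s,\lambda)$. Let $f$ be any competitor in $\mathcal M_r$. For some $c>0$,

$$\widehat f-\widehat g=O(T^{-\infty})\quad\text{on }\{|\xi|\le(1+c)T\}. \tag{10}$$

For $\lambda>0$, this is Theorem 2.1(a) with a slightly smaller $\lambda$ and a larger $\theta$. For $\lambda=0$, it follows from the coupling bound

$$|\widehat f(\xi)-\widehat g(\xi)|\le\varepsilon|\xi|e^{s|\xi|^2/2}. \tag{11}$$

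The observation bounds the first absolute moment of $f$. By log-concavity, every fixed moment is then uniformly bounded.

For fixed $L$, put $U_L=\{g\ge T^{-L}\}$ and $w=T^{-1/2}$. The Hessian bound gives $|\nabla V|^2\le C(V-\min V)\le C\log T$ on $U_L$. Consequently $g$ changes by a factor $1+o(1)$ over distances $O(T^{-1/4})$ from $U_L$.

**Lemma 4.4.** *For large $T$, the law $f$ has a density, and uniformly on $U_L$,*

$$|f-g|\le Cw^2g,\qquad|\nabla(f-g)|\le Cwg,\qquad\nabla^2(f-g)\preceq g\,(\nabla^2V+o(1)I).$$

*The last inequality holds in distributions.*

*Proof.* By (10) and Fourier inversion, a smooth nonnegative bump of radius $w$ has the same integral under $f$ and $g$ up to $O(T^{-\infty})$. For bumps centered in any fixed window, this is also a relative error. Every such ball therefore has positive $f$-mass. Since $L$ is arbitrary, the convex support of $f$ contains $U_{L+1}$ in its interior. So $f$ has a density that is positive and continuous there.

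Put $u=\log(f/g)$. By the mean value theorem, every ball of radius $w$ near $U_L$ contains a point where $|u|\le w^2$. For $x_0\in U_L$, the function $\tilde u=u-C|x-x_0|^2$ is concave. Choose such points near the vertices of a simplex of size $C'w$ around $x_0$. Concavity gives $\tilde u\ge-Cw^2$ on the ball of radius $5w$ about $x_0$. Choose one more such point $x_1$ within distance $w$ of $x_0$. Then, for $|x-x_0|\le2w$,

$$\tilde u(x)\le2\tilde u(x_1)-\tilde u(2x_1-x)\le Cw^2 .$$

Hence $|u|\le Cw^2$ and, by concavity, $|\nabla u|\le Cw$ near $x_0$. Differentiate $f-g=g(e^u-1)$ twice, using $\nabla^2u\preceq\nabla^2V$ and $|\nabla V|\le C\sqrt{\log T}$. □

### 4.4 Upper bound on the line

Let $D=F-G$ be the difference of the distribution functions. By (10) and (11), $\widehat D$ is bounded on $\mathbb R$ and is $O(T^{-\infty})$ for $|\xi|\le(1+c)T$. Its smooth local averages at scale $w$ are therefore negligible. With Lemma 4.4, this gives on each window

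$$|D^{(i)}|\le Cw^{3-i}g\quad(i=0,1,2),\qquad D'''\le g\,(V''+o(1)).$$

Put $N=\lfloor T^{3/4}\rfloor$ and $\ell=2\pi N/T$, so that $w/\ell\to0$. Fix $\chi\in C_c^\infty(0,1)$ with $0\le\chi\le1$. For $x_0\in U_{L+1}$, define

$$u(x)=\chi\Big(\frac{x-x_0}\ell\Big)\frac{D(x)}{g(x_0)},\qquad\bar v(x_0)=\max_{[x_0,x_0+\ell]}V'' .$$

The product rule gives $u'''\le\bar v(x_0)+o(1)$. The Fourier transform of the cutoff has absolute integral $O(T^{-\infty})$ outside $[-cT,cT]$, so $\widehat u=O(T^{-\infty})$ on $[-T,T]$. Extend $u$ with period $\ell$ and remove its frequencies in $(-T,T)$. This changes it by $O(T^{-\infty})$ in $C^3$. After rescaling, Lemma 4.3 gives

$$\int_{x_0}^{x_0+\ell}|u|^r\le\ell\,T^{-3r}b_r\,(\bar v(x_0)+o(1))^r .$$

Multiply by $g(x_0)/\ell$ and integrate over $x_0\in U_{L+1}$. Since $V''$ is bounded and continuous,

$$\|\chi\|_r^r\ \limsup T^{3r}\int_{U_L}|D/g|^rg\le b_r\int(V'')^rg .$$

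For $x\in U_L$, we have $f=(1+o(1))g(x)$ within distance $w$ of $x$, and $|D(x)|/g(x)\le Cw^3$. Hence

$$|F^{-1}(G(x))-x|=(1+o(1))\,|D(x)|/g(x).$$

The complement of $U_L$ has $g$-mass at most $T^{-L/2}\int\sqrt g$. By Cauchy–Schwarz and the moment bounds, it contributes $O(T^{-L/4})$ to the monotone transport cost. Take $L>12r$, and let $\|\chi\|_r\uparrow1$ and $\theta\uparrow1$. This proves the upper bound in Theorem 4.1.

### 4.5 Upper bound at the Gaussian in higher dimensions

We first show that $\mathcal K_d$ is finite. Let $k\ge0$ be an even Schwartz kernel of mass one with spectrum in the open unit ball. An admissible $\phi$ satisfies $\phi*k=0$. Integrating $\phi(x+z)+\phi(x-z)-2\phi(x)\le|z|^2$ against $k$ gives $\phi+C\ge0$. Taylor's inequality at the point $x-\nabla\phi(x)$ then gives $|\nabla\phi|^2\le2(\phi+C)$, so $\sqrt{\phi+C}$ is $1$-Lipschitz. Since $(\phi+C)*k=C$, the function $\phi$ is bounded in terms of $d$ alone. Finally $\mathcal E(\phi)\le\|\phi\|_\infty^2$.

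By Fejér summation, the bound $\mathcal E(\phi)\le\mathcal K_d$ extends to continuous periodic functions with the same spectral gap and distributional Hessian bound.

Choose $L$ with $B^+\subset U_L$. Let $0\le\chi\le1$ be a smooth cutoff in the unit cube, equal to one on a subcube of volume $1-\delta$. With $\ell$ as above and $x_0\in U_{L+1}$, periodize

$$\chi\Big(\frac{x-x_0}\ell\Big)\frac{f(x)-g(x)}{g(x_0)}$$

and remove its frequencies with $|\xi|<T$. Call the result $u$. As before, the removed part is $O(T^{-\infty})$ in $C^2$, and Lemma 4.4 gives $\nabla^2u\preceq(1+o(1))I$. Rescaling shows that

$$\operatorname{mean}|\nabla\Delta^{-1}u|^2\le(\mathcal K_d+o(1))T^{-6}. \tag{12}$$

Take a smooth even $\widehat K$ supported in the unit ball and equal to one near zero. Define

$$\widehat Q(\xi)=-\frac{i\xi}{|\xi|^2}\big(1-\widehat K(\xi)\big),\qquad J=T^{-1}Q_T*(g-f).$$

By (10), $f=g-\operatorname{div}J+O(T^{-\infty})$. Lemma 4.4 and the decay of $Q$ give $|J|+|\operatorname{div}J|=o(g)$ on $B^+$. If the cutoff equals one within distance $w$ of $x$, the same decay gives

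$$J(x)/g(x_0)=-\nabla\Delta^{-1}u(x)+O(T^{-\infty}).$$

Such points fill a fraction at least $1-\delta-o(1)$ of the cell. Integrating (12) against $g(x_0)\,dx_0$ yields

$$\limsup T^6\int_{B^+}\frac{|J|^2}{g}\le\frac{\mathcal K_d}{1-\delta}.$$

Apply Lemma 3.3 with $\mu=f$, and let $\delta\downarrow0$ and $\theta\uparrow1$. This proves the upper bound in Theorem 4.2.

### 4.6 Matching lower bounds

Fix $\lambda'>\lambda$ and $\theta<1$, and now put $T^2=E/(\theta\,\tau_0(s,\lambda'))$. Let $\phi$ be admissible. Take $0\le a\in C_c^\infty$ with $(a/g)I\preceq(1-\delta)\nabla^2V$. Apply Theorem 2.1(c) with $j=0$ and $\rho=e^{-\lambda'|x|^2/2}$, and set $f=g+T^{-2}h$.

The ratio $\rho/g$ and its first two derivatives are $O(e^{-c|x|^2})$. Hence $y=T^{-2}h/g$ is uniformly $O(T^{-2})$, and for large $T$,

$$\nabla^2y\preceq\big(a/g+CT^{-1}e^{-c|x|^2}\big)I\preceq(1-\delta/2)\nabla^2V .$$

Since $\nabla^2\log(1+y)\preceq\nabla^2y/(1+y)$, the function $f$ is a log-concave probability density. Its observed $W_1$ distance is at most $\int|z|\,|h*\gamma_s|(z)\,dz=o(\varepsilon)$.

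On the line, take $\phi=P'$, where $P$ is a Fejér mean of $\mathcal B$. Then $P'''\le1$, so $\phi$ is admissible. The expansion (9) gives

$$\liminf T^{3r}W_r(f,g)^r\ge\operatorname{mean}|P|^r\int(a/g)^rg .$$

Let $P\to\mathcal B$, $a/g\to V''$, $\lambda'\downarrow\lambda$ and $\theta\uparrow1$. This completes the proof of Theorem 4.1.

For Theorem 4.2, put $\chi=a/g$ and $\varphi(x)=T^{-1}\chi(x)\,[(-\Delta)^{-1}\phi](Tx)$. By the Riemann–Lebesgue lemma, both $T^3\int\varphi\,(f-g)$ and $\|\nabla\varphi\|_{L^2(g)}^2$ tend to $\mathcal E(\phi)\int\chi^2g$. Also $\|\nabla^2\varphi\|_\infty\le CT$. Taylor expansion along an optimal coupling gives

$$\int\varphi\,(f-g)\le\|\nabla\varphi\|_{L^2(g)}W_2(f,g)+CT\,W_2(f,g)^2 .$$

Hence $\liminf T^6W_2(f,g)^2\ge\mathcal E(\phi)\int\chi^2g$. Let $\chi\to1$, $\lambda'\downarrow1$ and $\theta\uparrow1$, and take the supremum over $\phi$. This proves the stated equivalent. Comparison with Theorem 4.1 gives $\mathcal K_1=2\zeta(6)$.

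It remains to compare with products. Let $\Lambda$ be the triangular lattice in the plane whose shortest nonzero frequencies have length one. Let $\phi$ be $\frac12\operatorname{dist}(\cdot,\Lambda)^2$ minus its mean. Then $\nabla^2\phi\preceq I$, and $2-\Delta\phi$ is the multiple of length measure on the edges of the Voronoi hexagons that has mean density two.

For a shortest frequency $\xi$, the phase $\xi\cdot x$ runs over $[-2\pi/3,2\pi/3]$ on one family of edges, and over $[2\pi/3,4\pi/3]$ on the other two. Therefore

$$|c_\xi|=\frac23\left|\frac{\sin(2\pi/3)}{2\pi/3}-2\,\frac{\sin(\pi/3)}{\pi/3}\right|=\frac{3\sqrt3}{2\pi}.$$

The six shortest frequencies alone give

$$\mathcal K_2\ge\frac{81}{2\pi^2}>4.10>4\zeta(6)=2\mathcal K_1 .$$

Adding admissible functions of disjoint sets of variables shows that $\mathcal K_{d+d'}\ge\mathcal K_d+\mathcal K_{d'}$. Thus $\mathcal K_d>d\,\mathcal K_1$ for all $d\ge2$, which completes the proof of Theorem 4.2. □

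### 4.7 Relation to tail moduli and extremal splines

The fixed-noise order under two-sided curvature is due to [2]. On the line, [1, Theorem 8.2] bounds the modulus by an exact tail term and an inverse term with an unspecified constant. Theorem 4.1 supplies the exact inverse term at fixed noise for the references stated there. Its constant depends on the bulk of the reference through $V''$, and on arbitrarily distant tails through $\lambda$. The anchoring argument in Lemma 4.4 adapts [1, §§8.3 and 9.3].

Lemma 4.3 belongs to classical approximation theory, and we claim no novelty for it. The supremum-norm form goes back to Hörmander's extension of Bohr's inequality [12]. Comparison arguments for integral norms are developed in [13, 14]. We do not know $\mathcal K_d$ for $d\ge2$, or whether the honeycomb is extremal in the plane.

## References

[1] S. Schubr, *Minimax Wasserstein deconvolution under vanishing and singular Gaussian noise*, 26 November 2026.

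[2] S. Schubr, *Sharp Wasserstein stability for Gaussian deconvolution of log-concave laws*, edition 4, Luminary Research Archive, 2026. Results cited as reported in [1].

[3] G. B. Folland, *Harmonic Analysis in Phase Space*, Princeton University Press, 1989.

[4] A. Meister, *Deconvolving compactly supported densities*, Math. Methods Statist. **16** (2007), 63–76.

[5] A. K. H. Kim, *Minimax bounds for estimation of normal mixtures*, Bernoulli **20** (2014), 1802–1818.

[6] Y. Polyanskiy and Y. Wu, *Sharp regret bounds for empirical Bayes and compound decision problems*, arXiv:2109.03943, 2021.

[7] J.-D. Benamou and Y. Brenier, *A computational fluid mechanics solution to the Monge–Kantorovich mass transfer problem*, Numer. Math. **84** (2000), 375–393.

[8] J. Dedecker and B. Michel, *Minimax rates of convergence for Wasserstein deconvolution with supersmooth errors in any dimension*, J. Multivariate Anal. **122** (2013), 278–291.

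[9] S. Efromovich, *Density estimation for the case of supersmooth measurement error*, J. Amer. Statist. Assoc. **92** (1997), 526–535.

[10] C. Butucea and A. B. Tsybakov, *Sharp optimality in density deconvolution with dominating bias, I and II*, Theory Probab. Appl. **52** (2008), 24–39 and 237–249.

[11] J. D. Vaaler, *Some extremal functions in Fourier analysis*, Bull. Amer. Math. Soc. **12** (1985), 183–216.

[12] L. Hörmander, *A new proof and a generalization of an inequality of Bohr*, Math. Scand. **2** (1954), 33–45.

[13] N. Korneichuk, *Exact Constants in Approximation Theory*, Cambridge University Press, 1991.

[14] B. Bojanov and N. Naidenov, *An extension of the Landau–Kolmogorov inequality. Solution of a problem of Erdős*, J. Anal. Math. **78** (1999), 263–280.
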